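\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newtheorem{cclaim}{Claim}
\newcommand{\zo}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\bx}{\mathrm{box}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}_{\mathcal{G}}}

\title{Generating independent random strings\\ from information inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Consider a fixed number of $n$-bit strings, each with randomness rate bounded away from $1$ and each holding $\Omega(n)$ bits of information that the others together do not have. Suppose that the Kolmogorov complexities of all subtuples are prescribed up to $o(n)$. We show that one can compute from all such tuples a string of linear length and randomness rate $1-o(1)$ if and only if the prescribed complexities make some linear information inequality tight. In that case one can compute polynomially many such strings, pairwise independent up to $o(n)$. Since non-Shannon inequalities qualify, extraction from four strings can be possible even when all their mutual informations, conditional or not, are $\Omega(n)$. The positive result has a counterpart for probability distributions. The constructions are computable, but do not run in polynomial time.
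\end{abstract}

\section{Introduction}

Randomness extraction asks for a deterministic procedure that turns defective random data into good random data. In the setting of Kolmogorov complexity the data are binary strings, and the defect of a string $z$ is its \emph{deficiency} $|z|-K(z)$. One input string is not enough~\cite{VV}. Several strings are enough if they are nearly independent. Fortnow, Hitchcock, Pavan, Vinodchandran and Wang~\cite{FHPVW} extract from sufficiently many $n$-bit strings $x=(x_1,\ldots,x_r)$ of linear complexity, with deficiency about $\dep(x)=\sum_iK(x_i)-K(x)$. Zimand~\cite{Zim09} showed that two sufficiently complex strings with mutual information $\alpha$ yield polynomially many strings whose deficiencies and pairwise mutual informations are at most $\alpha+O(\log n)$. He later proved that deficiency $\alpha$ cannot be avoided~\cite{Zim10}. For two strings, then, independence is exactly what is needed.

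With more strings, dependence is no longer a single number. It is described by the \emph{profile} of $x$, the list of the complexities $K(x_U)$ of its $2^r-1$ subtuples. This leads to two questions.
\smallskip

\emph{Question 1.} Which profiles allow us to compute a random string, or many pairwise independent ones? Is some form of independence among the inputs necessary?
\smallskip

\emph{Question 2.} When a profile does not allow this, how large is the unavoidable deficiency?
\smallskip

The natural sufficient condition is that two of the strings be independent given some of the others. This is the equality case of Shannon's inequality $I(x_i:x_j\mid x_U)\geq0$. But profiles obey other laws as well. An \emph{information inequality} is a nonzero linear form $\lambda(x)=\sum_U\lambda_UK(x_U)$ that is always at least $-O(\log n)$. These forms are the same as those that are nonnegative for Shannon entropy~\cite{HRSV}. Zhang and Yeung~\cite{ZY98} found the first one that does not follow from Shannon's inequalities:
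\begin{equation}\label{e:zy}
\begin{split}
2I(x_1:x_2\mid x_3)&+I(x_1:x_3\mid x_2)+I(x_2:x_3\mid x_1)\\
&+I(x_1:x_2\mid x_4)+I(x_3:x_4)-I(x_1:x_2).
\end{split}
\end{equation}
Already for four strings, no finite list implies all of them~\cite{Mat}. We show that, for strings that each have some information of their own, equality in any information inequality is as good as independence, and that no other condition on the profile helps.

Call $S$ a \emph{top set} of $\lambda$ if $\lambda_S<0$ and no proper superset of $S$ occurs in $\lambda$. The \emph{private information} of $x_i$ is its complexity given all the other strings.
\smallskip

\emph{Theorem 1.} (Informal statement.) Let $S$ be a top set of an information inequality $\lambda$, and put $\alpha=\lambda(x)/|\lambda_S|$. Suppose that each string of $x_S$ has $C\log n$ bits of private information, for a large constant $C$. Then from $x_S$ one can compute polynomially many strings of a prescribed length $m=O(n)$, any constant number $j$ of which have joint complexity at least $\min\{jm-\alpha,K(x_S)\}-O(\log n)$. The analogous bound holds given any proper subtuple of $x_S$.
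\smallskip

For $\lambda=I(x_1:x_2)$ this recovers the effective constructions of~\cite{Zim09,Zim10}, up to $O(\log n)$. For the form~(\ref{e:zy}), $\{3,4\}$ is a top set. So a function that reads only $x_3$ and $x_4$ loses no more than the value of~(\ref{e:zy}), however large $I(x_3:x_4)$ may be. The same method gives seedless extractors for distributions.
\smallskip

\emph{Theorem 2.} (Informal statement.) For $\lambda$ and $S$ as above there is a function $T$ with $m$ output bits such that $H(T(X_S))\geq m-\lambda(X)/|\lambda_S|-\epsilon$, whenever each source in $X_S$ has min-entropy $m+C\log(n/\epsilon)$ given any values of the other sources.
\smallskip

The information inequalities cut out a convex cone $\Gamma$, the \emph{almost entropic cone}. Theorem 1 gives small deficiency near its boundary. In the interior, extraction fails.
\smallskip

\emph{Theorem 3.} (Informal statement.) Let $h$ be an interior point of $\Gamma$ that gives every string rate less than $1$. There is $d>0$ such that, for every computable $f$ and all large $n$, some tuple $x$ with profile $nh+O(\log n)$ makes the first $dn$ bits of $f(x)$ have complexity $O(\log n)$.
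\smallskip

Together with one more construction, these results give the following classification.
\smallskip

\emph{Theorem 4.} (Informal statement.) Let $h\in\Gamma$ give every string rate less than $1$ and positive private information. Linearly many bits with deficiency $o(n)$ can be extracted from the tuples with profile $nh+o(n)$ if and only if $h$ is on the boundary of $\Gamma$. For $r\leq3$ this amounts to conditional independence, and we determine the optimal deficiency rate exactly. For $r\geq4$, some profiles allow extraction although all their mutual informations, conditional or not, are $\Omega(n)$. Finally, suppose that each private information exceeds $r\cdot\dep$. Then, within a factor $3^r$, the optimal deficiency is the smaller of the distance to the boundary and the deficiency of the best input.
\smallskip

Zimand~\cite{Zim10} proved that the independence of two strings cannot be effectively amplified. By contrast, four strings with a suitable profile yield nearly independent outputs when no two groups of inputs are close to independent, even conditionally. Our proof that such a profile exists does not give its coordinates. The classification also leaves open the profiles in which some string is determined by the others.

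Much of the work since~\cite{Zim09} concerns polynomial-time extraction from independent sources; see~\cite{CZ} and, recently,~\cite{Li}. Our question is for which sources an extractor exists at all. Besides~\cite{Zim09,Zim10}, the closest work is that of Ball, Goldreich and Malkin~\cite{BGM}, whose models include two distributions with small mutual information. Other dependent sources, such as small-space sources~\cite{KRVZ}, are handled by conditioning that restores independence. A classification in a different model, generalized Santha--Vazirani sources, is given in~\cite{BBEG}. Matveev and Romashchenko~\cite{MR} relate pseudorandomness to entropy inequalities by bounding the Ingleton expression when two of the variables form a random edge of an expander. We know of no earlier extractor based on a non-Shannon inequality.

As in~\cite{Zim09}, our functions are \emph{balanced tables}, found by exhaustive search. The difficulty is that we are given no proof of $\lambda$ from which to read off a structure of the source. We use only its validity: if the marginals on the sets that do not contain $S$ are held fixed, the entropy of $X_S$ cannot be raised by more than $\alpha$. Raising entropy under fixed marginals is the idea behind the proof of~(\ref{e:zy}). We dualize it with the minimax theorem, in the spirit of the dense model theorem~\cite{RTTV}, and obtain a cover of the source by a small union of boxes. Private information lets us thin out this cover until it has a short description, and a random table is balanced on all sets with short descriptions.

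Sections~\ref{s:prelim}--\ref{s:tables} collect the tools. Section~\ref{s:gen} contains Theorems 1 and 2, Section~\ref{s:imp} contains Theorem 3, and Section~\ref{s:opt} contains Theorem 4.

\subsection{Preliminaries}\label{s:prelim}

Logarithms are binary, $[r]=\{1,\ldots,r\}$, and $\Omega=\zo^n$ with $n\geq2$. The number $r\geq2$ is fixed. For an $r$-tuple $x$ and $U\subseteq[r]$, we write $x_U$ for the subtuple indexed by $U$, and $x_{-i}$ for $x_{[r]\setminus\{i\}}$. The corresponding projections of a set $B$ of tuples are $B_U$ and $B_{-i}$.

$H$ is Shannon entropy and $K$ is plain Kolmogorov complexity. For strings of length $O(n)$ we freely use the chain rule $K(a,b)=K(a)+K(b\mid a)+O(\log n)$ and its conditional form. Implied constants may depend on the universal machine and on the objects fixed in a statement, such as $r,k,\lambda,h$. They never depend on $n$, on $\epsilon$, or on the input tuple or distribution.

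\begin{fact}[Muchnik~\cite{Muc}]\label{f:muc}
For strings $a,b$ of length $O(n)$ there is a string $w$ with $|w|\leq K(a\mid b)+O(\log n)$, $K(w\mid a)=O(\log n)$ and $K(a\mid b,w)=O(\log n)$.
\end{fact}

\subsection{Dependent strings}\label{s:dep}

A \emph{vector} is a real function $g$ on the subsets of $[r]$ with $g(\emptyset)=0$, viewed as a point of $\mathbb{R}^{2^r-1}$. Distances are taken in the maximum norm. The \emph{profile} of $x\in\Omega^r$ is $U\mapsto K(x_U)$. The \emph{entropy vector} of an $r$-tuple $X$ of finite-valued random variables is $U\mapsto H(X_U)$. We put
\begin{align*}
p_i(g)&=g([r])-g([r]\setminus\{i\}),\qquad \dep(g)=\textstyle\sum_ig(\{i\})-g([r]),\\
I_g(i:j\mid U)&=g(U\cup\{i\})+g(U\cup\{j\})-g(U\cup\{i,j\})-g(U),
\end{align*}
where $i\neq j$ and $U\subseteq[r]\setminus\{i,j\}$. The \emph{Shannon cone} is defined by all the inequalities $p_i(g)\geq0$ and $I_g(i:j\mid U)\geq0$. Let $\Gamma$ be the closure of the set of entropy vectors.

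\begin{fact}[Zhang and Yeung~\cite{ZY97,ZY98}]\label{f:zy}
$\Gamma$ is a convex cone contained in the Shannon cone. The two cones are equal for $r\leq3$ and different for $r\geq4$.
\end{fact}

The interior of $\Gamma$ is nonempty. Indeed, give one common fair bit to the members of a nonempty set $V$ and make the other variables constant; the resulting $2^r-1$ entropy vectors are linearly independent.

\begin{definition}
An \emph{information inequality} is a nonzero linear form $\lambda(g)=\sum_{U\neq\emptyset}\lambda_Ug(U)$ that is nonnegative on $\Gamma$. For $S\neq\emptyset$, let $\mu_S=-\sum_{U\supseteq S}\lambda_U$. The form is \emph{pure} if $\mu_{\{i\}}=0$ for all $i$. A set $S$ is a \emph{top set} if $\lambda_S<0$ and $\lambda_U=0$ for all $U\supsetneq S$.
\end{definition}

We write $\lambda(x)$ and $\lambda(X)$ for the values of $\lambda$ on a profile and on an entropy vector. A form is pure exactly when it vanishes on the additive vectors $U\mapsto\sum_{i\in U}a_i$. (The usual term is ``balanced'', which we reserve for tables.)

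\begin{fact}[Chan~\cite{Chan}]\label{f:chan}
For every information inequality $\lambda$, the numbers $c_i=-\mu_{\{i\}}$ are nonnegative, and the form $\lambda-\sum_ic_ip_i$ is nonnegative on $\Gamma$.
\end{fact}

In particular, $\mu_S>0$ implies $|S|\geq2$. This applies to top sets, for which $\mu_S=|\lambda_S|$.

\begin{lemma}\label{l:pure}
(a) A pure information inequality has $\mu_S\geq0$ for all $S$, and has a top set.

(b) If $h$ is on the boundary of $\Gamma$ and $p_i(h)>0$ for all $i$, then some pure information inequality vanishes at $h$.
\end{lemma}
\begin{proof}
(a) Let $X_S$ be uniform bits conditioned on having even sum, and let the other variables be constant. Then $H(X_U)$ is $|U\cap S|-1$ if $U\supseteq S$, and $|U\cap S|$ otherwise. Hence $\mu_S=\lambda(X)\geq0$. If $S$ is maximal with $\lambda_S\neq0$, then $\lambda_S=-\mu_S$, so $S$ is a top set.

(b) A supporting hyperplane of the cone at $h$ gives an information inequality with $\lambda(h)=0$. By Fact~\ref{f:chan}, $\sum_ic_ip_i(h)\leq0$, so all $c_i$ are $0$.~\qed
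\end{proof}

We pass between strings and distributions through nearly uniform sets.

\begin{definition}
A finite set $B$ of $r$-tuples is \emph{$(g,t)$-regular} if $|B|\geq2^{g([r])-t}$ and, for all $V\subseteq U\subseteq[r]$, each element of $B_V$ has at most $2^{g(U)-g(V)+t}$ extensions in $B_U$.
\end{definition}

If $X$ is uniform on such a set, then for all $U$ and $u$,
\begin{equation}\label{e:reg}
|B_U|\leq2^{g(U)+t},\qquad \Pr[X_U=u]\leq2^{-g(U)+2t},\qquad |H(X_U)-g(U)|\leq2t.
\end{equation}
The next two lemmas use standard methods, from~\cite{HRSV} and~\cite{CY} respectively.

\begin{lemma}\label{l:typ}
Let $\mathcal A\subseteq\Omega^r$ be enumerable by a program of length $O(\log n)$, let $x\in\mathcal A$, and let $w$ be a string of length $O(n)$. Then $\mathcal A$ has a $(g,O(\log n))$-regular subset, where $g(U)=K(x_U\mid w)$.
\end{lemma}
\begin{proof}
Let $B$ consist of the $x'\in\mathcal A$ with $K(x'_U\mid x'_V,w)\leq K(x_U\mid x_V,w)$ for all $V\subseteq U$. This set contains $x$ and can be enumerated from $w$ and $O(\log n)$ bits, so $\log|B|\geq K(x\mid w)-O(\log n)$. An element of $B_V$ has fewer than $2^{K(x_U\mid x_V,w)+1}$ extensions in $B_U$. By the chain rule, this exponent is $g(U)-g(V)+O(\log n)$.~\qed
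\end{proof}

\begin{lemma}\label{l:real}
Let $\mathcal C$ be a compact subset of the interior of $\Gamma$. For every $g\in\mathcal C$ and every $n$ there is an $(ng,O(\log n))$-regular set, with a constant depending only on $\mathcal C$.
\end{lemma}
\begin{proof}
The entropy vectors of distributions with rational probabilities are dense in $\Gamma$. So every point of $\mathcal C$ is interior to a simplex with such vertices. By compactness, $\mathcal C$ lies in the convex hull of finitely many of them, say $g_j$, coming from distributions $P_j$. Write $g=\sum_j\theta_jg_j$ as a convex combination. Round $\theta_jn$ down to a multiple $n_j$ of a common denominator of all the probabilities.

Let $Y^j$ be the set of sequences of $n_j$ outcomes with frequencies exactly $P_j$, each read as an $r$-tuple of sequences. The projection $Y^j_U$ is the set of all sequences with the marginal frequencies, so it has size $2^{n_jg_j(U)-O(\log n)}$. Permutations of the $n_j$ positions act transitively on $Y^j$. Hence each element of $Y^j_V$ has exactly $|Y^j_U|/|Y^j_V|$ extensions in $Y^j_U$. The coordinatewise product of the sets $Y^j$ is the required set.~\qed
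\end{proof}

\subsection{Balanced tables}\label{s:tables}

Fix $S\subseteq[r]$ with $|S|\geq2$. The elements of $\Omega^S$ are \emph{cells}, and a \emph{table} is a function $T:\Omega^S\to\zo^m$. A \emph{catalog} is a family of sets of cells in which each set $L$ has a positive integer \emph{cost} $c(L)$, and at most $2^{\beta c}$ sets have cost $c$, for some $\beta=O(n)$.

In the next definition the set of colors may vary with part of the cell, as in the rainbow balanced tables of~\cite{Zim10}. For $A\subseteq\Omega^U\times\zo^m$ we write $A(u)=\{z:(u,z)\in A\}$.

\begin{definition}
A table $T$ is \emph{$(\epsilon,b)$-balanced} for a catalog if, for every $L$ in the catalog, every $U\subsetneq S$ and every $A\subseteq\Omega^U\times\zo^m$,
\begin{equation}\label{e:bal}
|\{e\in L:T(e)\in A(e_U)\}|\leq(1+\epsilon)\,2^{-m}\sum_{e\in L}|A(e_U)|+b\,(c(L)+|A|).
\end{equation}
\end{definition}

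\begin{lemma}\label{l:bal}
If $0<\epsilon\leq1$ and $\epsilon b\geq\beta+rn+m+r+n+2$, then a uniformly random table is $(\epsilon,b)$-balanced with probability at least $1-2^{-n}$.
\end{lemma}
\begin{proof}
Fix $L,U,A$. The left side $Z$ of~(\ref{e:bal}) is a sum of independent indicators, with mean $M=2^{-m}\sum_{e\in L}|A(e_U)|$. Thus $\E(1+\epsilon)^Z\leq\exp(\epsilon M)\leq(1+\epsilon)^{(1+\epsilon)M}$. By Markov's inequality, for $v\geq0$,
\[
\Pr[Z>(1+\epsilon)M+v]\leq(1+\epsilon)^{-v}\leq2^{-\epsilon v}.
\]
The probability that~(\ref{e:bal}) fails for some $L,U,A$ is therefore at most
\[
2^r\sum_{c\geq1}\sum_{a\geq0}2^{\beta c+(rn+m)a-\epsilon b(c+a)},
\]
which is at most $2^{-n}$.~\qed
\end{proof}

Now let the catalog be computable from $n$, and fix $k\geq1$ and a computable $m=m(n)=O(n)$. For tables $T_1,\ldots,T_{n^k}$ and $J\subseteq[n^k]$, let $T_J$ be the table that concatenates the values of the $T_j$ with $j\in J$. There are polynomially many $J$ with $1\leq|J|\leq k$. By Lemma~\ref{l:bal}, for large $n$ some list of tables makes all these $T_J$ $(1,b)$-balanced, where $b$ is a fixed integer multiple of $n$. The \emph{generator} of the catalog finds the first such list and, on input $x_S$, outputs
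\[
z_j=T_j(x_S),\qquad j=1,\ldots,n^k.
\]
To analyze it, fix $x\in\Omega^r$, $U\subsetneq S$ and $J$ with $1\leq|J|\leq k$, and put
\begin{equation}\label{e:calA}
\mathcal A=\{x'\in\Omega^r:K(T_J(x'_S)\mid x'_U)\leq K(z_J\mid x_U)\}.
\end{equation}
This set contains $x$ and is enumerable by a program of length $O(\log n)$.

\begin{lemma}\label{l:finish}
Let $B\subseteq\mathcal A$ be $(g,t)$-regular, let $L$ be in the catalog, and let $G=L\cap B_S$. Suppose that
\[
|G|\geq2^{g(S)-t},\qquad |L|\leq2^{g(S)+\alpha+t},\qquad c(L)\leq|G|/(2b).
\]
Then $K(z_J\mid x_U)\geq\min\{|J|m-\alpha,\ g(S)-g(U)\}-2t-\log b-4$.
\end{lemma}
\begin{proof}
Put $\ell=K(z_J\mid x_U)$ and $A=\{(e_U,T_J(e)):e\in B_S\}$. Since $B\subseteq\mathcal A$, each $A(u)$ has fewer than $2^{\ell+1}$ elements, and so $|A|\leq2^{g(U)+t+\ell+1}$. Every cell of $G$ is counted on the left side of~(\ref{e:bal}) for $T_J$. Hence
\[
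|G|\leq2^{\ell+2-|J|m}|L|+|G|/2+b|A|.
\]
The first or the last term on the right is at least $|G|/4$. In the first case $\ell\geq|J|m-\alpha-2t-4$. In the second case $\ell\geq g(S)-g(U)-2t-\log b-3$.~\qed
\end{proof}

\section{Generating random independent strings from an inequality}\label{s:gen}

The \emph{faces} of a cell $e$ are the $|S|$ pairs $(i,e_{S\setminus\{i\}})$ with $i\in S$. For a set $R$ of cells, $\partial R$ is the set of all their faces. For a nonempty set $\Phi$ of faces, $\bx(\Phi)$ is the set of cells all of whose faces are in $\Phi$. When $|S|=2$, boxes are rectangles.

The \emph{box catalog} consists of the unions $L=\bigcup_j\bx(\Phi_j)$ of one or more boxes. The cost of $L$ is the least possible value of $\sum_j|\Phi_j|$. A set of cost $c$ is described by a list of $c$ faces, each with a bit telling whether it starts a new box. There are at most $(2r2^{rn})^c$ such lists, so this is indeed a catalog.

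For a random variable $X$ on $\Omega^r$, call a tuple $x$ \emph{$s$-light} if
\[
\Pr[X=x]\leq2^{-s}\Pr[X_{-i}=x_{-i}]\quad\mbox{for all }i\in S.
\]
The following lemma is the main step. It turns the validity of an inequality into a statement about the shape of every source.

\begin{lemma}\label{l:cover}
Let $S$ be a top set of an information inequality $\lambda$. There is a constant $C_0$ for which the following holds. Let $X$ be a random variable on $\Omega^r$, let $E$ be the support of $X_S$, and let $\alpha=\lambda(X)/|\lambda_S|$. For all $0<\epsilon\leq1/2$, $D\geq1$ and $s\geq0$ there are a function $q:\Omega^S\to[0,1]$ with $\sum_eq(e)\leq1$ and a set $\good\subseteq\Omega^r$ such that

(a) every nonempty set $L=\{e:q(e)\geq\theta\}$ with $\theta>0$ is in the box catalog, and $c(L)\leq|L\cap E|/D$;

(b) $q(x_S)>0$ for $x\in\good$, and $\E[\one\log(1/q(X_S))]\leq H(X_S)+\alpha+\epsilon$, where $\one$ restricts the expectation to the event $X\in\good$;

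(c) $\Pr[X\mbox{ is $s$-light and }X\notin\good]\leq D\,2^{-s}(n/\epsilon)^{C_0}$.
\end{lemma}
\begin{proof}
We scale $\lambda$ so that $\lambda_S=-1$, and begin by putting the inequality in dual form.

\begin{cclaim}\label{c:dual}
There are a distribution $Q$ on $\Omega^S$, a number $a$, and functions $f_i$ for $i\in S$, each taking $(n/\epsilon)^{O(1)}$ values, such that $\ell(x)=a+\sum_{i\in S}f_i(x_{-i})$ satisfies
\[
Q(x_S)\geq2^{-\ell(x)}\ \mbox{ for all }x\in\Omega^r,\qquad\mbox{and}\qquad\E\,\ell(X)\leq H(X_S)+\alpha+\epsilon.
\]
\end{cclaim}

Consider two distributions on at most $2^{rn}$ points, at statistical distance $\theta$. By an optimal coupling and Fano's inequality, their entropies differ by at most $\theta rn+H_2(\theta)$, where $H_2$ is the binary entropy function. For $0<\eta\leq1/2$ we have
\[
H_2(\theta)\leq\theta\log\tfrac1\eta+(1-\theta)\log\tfrac1{1-\eta}\leq\theta\log\tfrac1\eta+2\eta.
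\]
Take $\Lambda=\sum_U|\lambda_U|$, $\eta=\epsilon/(6\Lambda)$ and $\kappa=\Lambda(rn+\log(1/\eta))$.

Let $X'$ be any random variable on $\Omega^r$. Let $\tau(X')$ be the sum, over $i\in S$, of the $\ell_1$-distances between the distributions of $X'_{-i}$ and $X_{-i}$. Since $S$ is a top set, every $U\neq S$ with $\lambda_U\neq0$ omits some $i\in S$. For these $U$, the statistical distance between $X'_U$ and $X_U$ is at most $\tau(X')$. Therefore
\[
0\leq\lambda(X')\leq\lambda(X)+H(X_S)-H(X'_S)+\kappa\tau(X')+\epsilon/3,
\]
that is,
\begin{equation}\label{e:maxent}
H(X'_S)-\kappa\tau(X')\leq H(X_S)+\alpha+\epsilon/3.
\end{equation}
The left side of~(\ref{e:maxent}) is the infimum of
\[
F(X';Q,f)=\E\log\frac1{Q(X'_S)}+\sum_{i\in S}\big(\E f_i(X_{-i})-\E f_i(X'_{-i})\big)
\]
over strictly positive distributions $Q$ and functions $f_i:\Omega^{[r]\setminus\{i\}}\to[-\kappa,\kappa]$. The function $F$ is linear in the distribution of $X'$, which ranges over a compact simplex. It is convex and continuous in $(Q,f)$, which ranges over a convex set. By the minimax theorem~\cite{Sion}, a single pair $(Q,f)$ satisfies $F(X';Q,f)\leq H(X_S)+\alpha+2\epsilon/3$ for all $X'$.

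Put $a=H(X_S)+\alpha+2\epsilon/3-\sum_i\E f_i(X_{-i})$. Taking $X'$ to be the constant $x$ gives $\log(1/Q(x_S))\leq a+\sum_if_i(x_{-i})$. Now round the values of the $f_i$ up to multiples of $\epsilon/(3r)$, keeping $a$ unchanged. This preserves the last inequality and adds at most $\epsilon/3$ to the expectation. Each $f_i$ then takes at most $6r\kappa/\epsilon+2$ values, which proves Claim~\ref{c:dual}. Note that $\ell\geq0$ everywhere, since $Q\leq1$.
\smallskip

We now construct $q$. Write tuples as $x=(e,y)$, with $e\in\Omega^S$ and $y\in\Omega^{[r]\setminus S}$, and let $v(x)=(f_i(x_{-i}))_{i\in S}$. For each $y$ and each of the $(n/\epsilon)^{O(1)}$ possible values $v$, put
\[
C_{y,v}=\{e:v(e,y)=v\},\qquad \ell_v=a+\textstyle\sum_iv_i.
\]
Membership in $C_{y,v}$ is decided by one condition on each face of $e$. Hence $\bx(\partial R)\subseteq C_{y,v}$ whenever $R\subseteq C_{y,v}$. By Claim~\ref{c:dual}, $Q\geq2^{-\ell_v}$ on $C_{y,v}$.

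Start with $L=\emptyset$ and $q=0$, and treat the pairs $(y,v)$ in nondecreasing order of $\ell_v$. During the turn of $(y,v)$, repeat the following step as long as it is possible.
\begin{quote}
Choose a nonempty $R\subseteq(C_{y,v}\cap E)\setminus L$ with $|R|\geq D|\partial R|$. Set $q=2^{-\ell_v}$ on $\bx(\partial R)\setminus L$, and add $\bx(\partial R)$ to $L$.
\end{quote}
At the end $q\leq Q$, so $\sum_eq(e)\leq1$. Let $\good$ consist of the tuples $(e,y)$ for which $e\in L$ at the end of the turn of $(y,v(e,y))$.

The values assigned to $q$ do not increase with time, so each set in (a) equals $L$ at some moment. The sets $R$ chosen until then are disjoint subsets of $L\cap E$, and each contributes at most $|R|/D$ to the cost. This proves (a). For $x\in\good$ we have $q(x_S)\geq2^{-\ell(x)}$. Together with $\ell\geq0$ and Claim~\ref{c:dual}, this proves (b).

For (c), let $R_{y,v}$ be the set $(C_{y,v}\cap E)\setminus L$ at the end of the turn of $(y,v)$. Every nonempty $R\subseteq R_{y,v}$ has $|R|<D|\partial R|$. A cell has at most $r$ faces, so some face in $\partial R$ belongs to fewer than $rD$ cells of $R$. Starting from $R=R_{y,v}$, assign these cells to that face, remove them, and repeat. Every cell of $R_{y,v}$ is thus assigned to one of its faces, and no face receives more than $rD$ cells.

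If $(e,y)$ is $s$-light and $e$ is assigned to the face $(i,u)$, then $(e,y)$ has probability at most $2^{-s}\Pr[X_{-i}=(u,y)]$. For fixed $v$, the $s$-light tuples $x\notin\good$ with $v(x)=v$ therefore have total probability at most
\[
rD\,2^{-s}\sum_{i\in S}\sum_{u,y}\Pr[X_{-i}=(u,y)]\leq r^2D\,2^{-s}.
\]
Summing over $v$ proves (c).~\qed
\end{proof}

We can now give Theorem 1 in precise form. The function in it does not depend on the inequality.

\begin{theorem}\label{t:strings}
Let $S\subseteq[r]$ with $|S|\geq2$, let $k\geq1$, and let $m=m(n)=O(n)$ be computable. There is a computable function that maps $x_S\in\Omega^S$ to strings $z_1,\ldots,z_{n^k}$ of length $m$, and for each information inequality $\lambda$ with top set $S$ there is a constant $C$, such that the following holds for all large $n$. If $x\in\Omega^r$ satisfies

(i) $K(x_i\mid x_{-i})\geq C\log n$ for all $i\in S$, and

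(ii) $\lambda(x)\leq|\lambda_S|\,\alpha$,

\noindent then, for all $U\subsetneq S$ and $J\subseteq[n^k]$ with $1\leq|J|\leq k$,
\begin{equation}\label{e:main}
K(z_J\mid x_U)\geq\min\{|J|m-\alpha,\ K(x_S\mid x_U)\}-O(\log n).
\end{equation}
\end{theorem}
\begin{proof}
We use the generator of the box catalog. Fix $x,U,J$, and let $g$ be the profile of $x$. By Lemma~\ref{l:typ} with empty $w$, the set~(\ref{e:calA}) has a $(g,t)$-regular subset $B$ with $t=O(\log n)$. Let $X$ be uniform on $B$. By~(\ref{e:reg}), $\lambda(X)=\lambda(x)+O(\log n)$.

Apply Lemma~\ref{l:cover} with $\epsilon=1/2$ and $D=2b$. Choose $s=O(\log n)$ so that the bound in (c) is at most $n^{-2}$. A tuple $x'\in B$ fails to be $s$-light only if, for some $i\in S$, $x'_{-i}$ has fewer than $2^s$ extensions in $B$. The fraction of such tuples is at most
\[
\sum_{i\in S}2^s|B_{-i}|/|B|\leq\sum_{i\in S}2^{s+2t-p_i(g)}.
\]
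By (i) and the chain rule, this is at most $n^{-2}$ if $C$ is large enough. Thus $\Pr[X\notin\good]\leq2n^{-2}$.

Put $M=H(X_S)+\lambda(X)/|\lambda_S|+1/2=O(n)$ and $L=\{e:q(e)\geq2^{-M-1}\}$. Since $\sum_eq(e)\leq1$,
\[
|L|\leq2^{M+1}\leq2^{g(S)+\alpha+O(\log n)}.
\]
By (b) and Markov's inequality, $\Pr[X\in\good\mbox{ and }X_S\notin L]\leq M/(M+1)$. Hence
\[
\Pr[X_S\in L]\geq\frac1{M+1}-\frac2{n^2}\geq\frac1{n^2}
\]
for large $n$. By~(\ref{e:reg}), $G=L\cap B_S$ has at least $2^{g(S)-O(\log n)}$ elements. By (a), $c(L)\leq|G|/(2b)$. Lemma~\ref{l:finish}, with $t$ enlarged by $O(\log n)$, gives~(\ref{e:main}).~\qed
\end{proof}

NOTE: The condition in~(\ref{e:main}) cannot in general include strings outside $S$. For $r=3$ and $\lambda=I(x_1:x_2)$, the string $x_3$ may contain $z_1$.
\medskip

For distributions, Lemma~\ref{l:cover} gives Theorem 2 without a logarithmic loss.

\begin{theorem}\label{t:dist}
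Let $S$ be a top set of an information inequality $\lambda$. There is a constant $C$ such that for all $n\geq2$, $1\leq m\leq n$ and $0<\epsilon\leq1/2$ some table $T:\Omega^S\to\zo^m$ has the following property. If a random variable $X$ on $\Omega^r$ satisfies

(i) $\Pr[X_i=x_i\mid X_{-i}=x_{-i}]\leq2^{-m}(\epsilon/n)^C$ for all $i\in S$ and all $x$ in its support, and

(ii) $\lambda(X)\leq|\lambda_S|\,\alpha$,

\noindent then, for every $U\subsetneq S$,

(a) $H(T(X_S)\mid X_U)\geq m-\alpha-\epsilon$, and

(b) $(X_U,T(X_S))$ is within statistical distance $\sqrt{\alpha+\epsilon}$ of $X_U$ followed by $m$ independent uniform bits.
\end{theorem}
\begin{proof}
Part (b) follows from (a) by Pinsker's inequality. It suffices to prove (a) with $O(\epsilon)$ in place of $\epsilon$, since we may rescale $\epsilon$ and enlarge $C$.

Let $T$ be $(\epsilon,b)$-balanced for the box catalog, with $b=O(n/\epsilon)$. Apply Lemma~\ref{l:cover} with $D=2^{m+1}b/\epsilon$ and $s=m+C\log(n/\epsilon)$. All tuples are $s$-light, so for large $C$ we have $\eta:=\Pr[X\notin\good]\leq(\epsilon/n)^2$. Let $Z=T(X_S)$ and $P(e)=\Pr[X_S=e]$. Let $w(\cdot\mid u)$ be the distribution of $Z$ given $X_U=u$, chosen arbitrarily if $u$ has probability $0$.

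Consider a nonempty set $L=\{e:q(e)\geq\theta\}$ with $\theta>0$. For each $u\in L_U$ choose a most frequent color $z$ among the cells $e\in L$ with $e_U=u$, and let $A$ be the set of these pairs $(u,z)$. Since $U\neq S$, each $u\in L_U$ is part of a face in the description of $L$. So $|A|\leq c(L)\leq|L|/D$, and~(\ref{e:bal}) gives
\[
\sum_{e\in L}w(T(e)\mid e_U)\leq|\{e\in L:T(e)\in A(e_U)\}|\leq(1+2\epsilon)2^{-m}|L|.
\]
The function $q$ is a nonnegative combination of the indicators of these sets $L$. Hence $\nu(e)=2^mq(e)\,w(T(e)\mid e_U)$ has sum at most $1+2\epsilon$. From $\ln y\leq y-1$ we get
\[
\E\Big[\one\log\frac{\nu(X_S)}{P(X_S)}\Big]\leq\frac{(1+2\epsilon)-(1-\eta)}{\ln2}=O(\epsilon).
\]
The left side is the sum of $(1-\eta)m$ and three terms, which satisfy
\begin{align*}
\E[\one\log q(X_S)]&\geq-H(X_S)-\alpha-\epsilon,\\
\E[\one\log w(Z\mid X_U)]&\geq-H(Z\mid X_U),\\
\E[\one\log(1/P(X_S))]&\geq H(X_S)-\eta\log(2^{rn}/\eta).
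\end{align*}
The first bound is Lemma~\ref{l:cover}(b). The second holds because $\log w\leq0$. The third is Jensen's inequality on the event $X\notin\good$, on which $1/P(X_S)$ has conditional mean at most $2^{rn}/\eta$; if $\eta=0$, the subtracted term is absent. Both $\eta m$ and $\eta\log(2^{rn}/\eta)$ are $O(\epsilon)$. Adding up gives $m-\alpha-H(Z\mid X_U)\leq O(\epsilon)$.~\qed
\end{proof}

\section{Impossibility of extraction in the interior of the cone}\label{s:imp}

This section is devoted to Theorem 3. The argument that a most frequent prefix has a large preimage comes from~\cite{Zim10}. What has to be added is that every large set contains a tuple with a prescribed interior profile. A vector $\delta$ is \emph{monotone} if $\delta(V)\leq\delta(U)$ whenever $V\subseteq U$.

\begin{theorem}\label{t:neg}
Let $h\in\Gamma$ and $d>0$ satisfy

(i) $h(\{i\})+d<1$ for all $i$, and

(ii) $h+\delta$ is in the interior of $\Gamma$ for every monotone vector $\delta$ with values in $[0,d]$.

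\noindent Then, for all large $n$,

(a) a set $\mathcal A\subseteq\Omega^r$ that is computable from $n$ and has at least $2^{(r-d)n}$ elements contains a tuple with profile $nh+O(\log n)$, and

(b) for a computable $f:\Omega^r\to\zo^{m(n)}$, there is a tuple $x$ with profile $nh+O(\log n)$ such that the first $\min\{m(n),\lfloor dn\rfloor\}$ bits of $f(x)$ have complexity $O(\log n)$.
\end{theorem}
\begin{proof}
Part (b) follows from (a): take the first most frequent prefix of that length among the values of $f$, and let $\mathcal A$ be its preimage.

For (a), choose $a\in\mathcal A$ with $K(a)\geq(r-d)n-1$. Up to $O(\log n)$, the deficiency $n|U|-K(a_U)$ is nonnegative, monotone in $U$, and at most $dn$. So it equals $n\delta(U)+O(\log n)$ for a monotone vector $\delta$ with values in $[0,d]$. The vectors $h+\delta$ in (ii) form a compact set. Lemmas~\ref{l:typ} and~\ref{l:real} therefore give, for some $t=O(\log n)$,
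\begin{itemize}
\item a $(g,t)$-regular set $A\subseteq\mathcal A$, where $g(U)=n|U|-n\delta(U)$, and
\item an $(nh+n\delta,t)$-regular set $Y$.
\end{itemize}
By (i), each coordinate of $Y$ takes at most $2^n$ values, so we may assume that $Y\subseteq\Omega^r$. Let $\pi$ apply independent uniformly random permutations of $\Omega$ to the $r$ coordinates, and put $B=\pi(Y)\cap A$. The terms involving $\delta$ cancel in all the estimates below. First,
\[
M:=\E|B|=|Y||A|2^{-rn}\geq2^{nh([r])-2t},
\]
\[
\E|B_U|\leq|Y_U||A_U|2^{-n|U|}\leq2^{nh(U)+2t}.
\]

Next, let $N_U$ be the number of ordered pairs of tuples in $B$ that agree on $U$. Fix $V\supseteq U$. Suppose that a pair in $Y$ and a pair in $A$ each agree in exactly the coordinates of $V$. Then $\pi$ maps the first pair to the second with probability
\[
2^{-rn}(2^n-1)^{-(r-|V|)}\leq2^r\,2^{-rn}\,2^{-n(r-|V|)}.
\]
By regularity, there are at most $|Y||A|\,2^{nh([r])-nh(V)+n(r-|V|)+2t}$ choices for the two pairs. Summing over $V$ and using $h(V)\geq h(U)$, we obtain
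\[
\E N_U\leq4^rM\,2^{nh([r])-nh(U)+2t}.
\]
For $U=\emptyset$ this gives $\E|B|^2\leq4^r2^{4t}M^2$. By the Paley--Zygmund inequality, $|B|\geq M/2$ with probability at least $\gamma=4^{-r-1}2^{-4t}=n^{-O(1)}$. By Markov's inequality, with probability at least $1-\gamma/2$ none of the numbers $|B_U|$ and $N_U$ exceeds $2^{r+2}/\gamma$ times its mean. Fix a $\pi$ for which both events occur.

For each $U$, delete the tuples that agree on $U$ with more than $2^{r+1}N_U/|B|$ members of the original set $B$. Each $U$ removes at most $|B|/2^{r+1}$ tuples, so at least half remain. The remaining set $B'\subseteq\mathcal A$ has three properties:
\begin{itemize}
\item[(1)] $|B'|\geq2^{nh([r])-O(\log n)}$;
\item[(2)] $|B'_U|\leq2^{nh(U)+O(\log n)}$ for all $U$;
\item[(3)] for all $U$, each element of $B'_U$ has at most $2^{nh([r])-nh(U)+O(\log n)}$ extensions in $B'$.
\end{itemize}
Round the exponents to integers, downward in (1) and upward in (2) and (3). They take $O(\log n)$ bits to write down. From them and $n$ we can find the first subset of $\mathcal A$ with the three properties. Let $x$ be an element of this subset of maximal complexity. Up to $O(\log n)$, the three properties give
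\[
K(x)\geq nh([r]),\qquad K(x_U)\leq nh(U),\qquad K(x\mid x_U)\leq nh([r])-nh(U).
\]
The chain rule now forces $K(x_U)=nh(U)+O(\log n)$.~\qed
\end{proof}

NOTE: The construction of $B'$ shows that the obstacle is present for distributions as well. The uniform distribution on $B'$ has entropy vector $nh+O(\log n)$, and in (b) it makes the prefix of $f$ constant.

\section{The optimal deficiency}\label{s:opt}

Theorem~\ref{t:strings} divides $\lambda(x)$ by the coefficient of a top set, which might be small compared with the other coefficients. For weakly dependent strings we may use any set $S$ with $\mu_S>0$ instead. The proof covers many sets by a few slightly larger ones. We call these containers, by analogy with~\cite{BMS,ST}.

\begin{lemma}\label{l:weak}
Let $\lambda$ be a pure information inequality, let $\mu_S>0$, and let $k$ and $m$ be as in Theorem~\ref{t:strings}. There are a computable function $x_S\mapsto(z_1,\ldots,z_{n^k})$, with outputs of length $m$, and a constant $C$ such that~(\ref{e:main}) holds with $\alpha=\lambda(x)/\mu_S$ whenever $n$ is large and
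\[
K(x_i\mid x_{-i})\geq r\cdot\dep(x)+C\log n\quad\mbox{for all }i\in S.
\]
\end{lemma}
\begin{proof}
Take an integer vector $g$ with values in $[0,2rn]$, an integer $t\in[n]$, and nonempty sets $W_i\subseteq\Omega^{[r]\setminus\{i\}}$ for $i\in S$. These data define a \emph{container} $L$ as follows. Start with $L=\emptyset$. Go in a fixed order through the $(g,t)$-regular sets $B\subseteq\Omega^r$ with $B_{-i}=W_i$ for all $i\in S$. If $B'=\{x'\in B:x'_S\notin L\}$ contains at least half of $B$, then \emph{select} $B'$ and add $B'_S$ to $L$. At the end, each of these sets $B$ has $x'_S\in L$ for at least half of its tuples $x'$.

The cost of a container is the least value of $\sum_i|W_i|$ over the data that define it. At most $n^{O(1)}(r2^{rn})^c$ containers have cost $c$. So the containers form a computable catalog, and we use its generator.

\begin{cclaim}\label{c:cont}
The container defined by $g$, $t$ and $(W_i)$ has at most $2^{g(S)+\lambda(g)/\mu_S+O(t)}$ cells.
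\end{cclaim}

Suppose that $N\geq1$ sets are selected. They are $(g,t+1)$-regular, and their projections on $S$ are disjoint. Choose one of them uniformly, and let $X$ be a uniform tuple in it. If $U\supseteq S$, then $X_U$ determines the chosen set, so $H(X_U)=\log N+g(U)+O(t)$. Otherwise $U$ omits some $i\in S$, and $X_U$ takes values in a projection of $W_i$ of size at most $2^{g(U)+t}$. By~(\ref{e:reg}) and the concavity of entropy, $H(X_U)=g(U)+O(t)$ in this case. Hence
\[
0\leq\lambda(X)=\lambda(g)-\mu_S\log N+O(t).
\]
Since $|L|\leq N2^{g(S)+t}$, Claim~\ref{c:cont} follows.
\smallskip

Now fix $x$. To make the cost small, we remove the private information of the strings outside $S$. In this paragraph all relations hold up to $O(\log n)$. Put $s_j=K(x_j\mid x_{-j})$. For $j\notin S$ let $w_j$ be given by Fact~\ref{f:muc} for $a=x_j$ and $b=x_{-j}$, and let $w$ be the tuple of these strings. Each $w_j$ has length at most $s_j$, is simple given $x_j$, and has complexity at least $s_j$ given $x_{-j}$. The last property persists if the other strings of $w$ are added to the condition, because they are simple given $x_{-j}$. The chain rule therefore gives $K(x_V,w)=K(x_V)+\sum_{j\notin S\cup V}s_j$ for all $V$. Subtracting the case $V=\emptyset$, we get
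\[
g(V):=K(x_V\mid w)=K(x_V)-\sum_{j\in V\setminus S}s_j.
\]
Thus $g$ agrees with the profile of $x$ on subsets of $S$, and $\lambda(g)=\lambda(x)$ because $\lambda$ is pure. Also $K(x_j)-s_j=K(x_j)+K(x_{-j})-K(x)\leq\dep(x)$. So for $i\in S$,
\begin{align*}
g([r]\setminus\{i\})&=K(x)-s_i-\sum_{j\notin S}s_j\leq K(x_S)-s_i+\sum_{j\notin S}(K(x_j)-s_j)\\
&\leq g(S)-s_i+r\cdot\dep(x).
\end{align*}

Fix $U$ and $J$. By Lemma~\ref{l:typ}, the set~(\ref{e:calA}) has a $(g,t)$-regular subset $B$, for a positive integer $t=O(\log n)$. Let $L$ be the container defined by $g$, $t$ and $W_i=B_{-i}$, and let $G=L\cap B_S$. At least half of $B$ projects into $G$, so $|G|\geq2^{g(S)-2t-1}$ by~(\ref{e:reg}). The last display and the hypothesis give
\[
c(L)\leq\sum_{i\in S}|B_{-i}|\leq2^{g(S)-C\log n+O(\log n)}\leq|G|/(2b)
\]
for large $C$. Claim~\ref{c:cont} and Lemma~\ref{l:finish} complete the proof.~\qed
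\end{proof}

Call $h\in\Gamma$ \emph{admissible} if $p_i(h)>0$ and $h(\{i\})<1$ for all $i$. Every admissible $h$ has a sequence of tuples $x\in\Omega^r$, one for each $n$, with profile $nh+o(n)$. For interior points this follows from Theorem~\ref{t:neg}(a). For boundary points, we approximate $h$ sufficiently slowly by interior points.

\begin{definition}
For admissible $h$, $\loss(h)$ is the infimum of the numbers $\ell\geq0$ with the following property. There are a rational $a>\ell$ and a computable $f:\Omega^r\to\zo^{\lfloor an\rfloor}$ such that $K(f(x))\geq(a-\ell)n-o(n)$ along every sequence of tuples with profile $nh+o(n)$.
\end{definition}

Let $\rho(h)$ be the distance from $h$ to the boundary of $\Gamma$, and put
\[
\sigma(h)=\min_i\,(1-h(\{i\})),\qquad\iota(h)=\min_{i,j,U}I_h(i:j\mid U).
\]
Here is Theorem 4 in full.

\begin{theorem}\label{t:class}
Let $h$ be admissible.

(a) $\loss(h)=0$ if and only if $h$ is on the boundary of $\Gamma$, that is, if and only if some information inequality vanishes at $h$.

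(b) In that case there is a set $S$, $|S|\geq2$, with the following property. For every $k\geq1$ and every rational $0<a\leq\min_ip_i(h)$, a computable function maps $x_S$ to $n^k$ strings of length $m=\lfloor an\rfloor$ such that
\[
K(z_i\mid x_U)\geq m-O(\Delta+\log n),\qquad K(z_i,z_j)\geq2m-O(\Delta+\log n)
\]
for all $U\subsetneq S$ and $i\neq j$. Here $\Delta$ is the distance from the profile of $x$ to $nh$.

(c) Always $\loss(h)\geq\min\{\rho(h),\sigma(h)\}$. If $p_i(h)>r\cdot\dep(h)$ for all $i$, then also $\loss(h)\leq\min\{3^r\rho(h),\sigma(h)\}$.

(d) If $r\leq3$, then $\loss(h)=\min\{\iota(h),\sigma(h)\}$.

\noindent Moreover, for every $r\geq4$ there is an admissible $h$ with $\loss(h)=0$ and $\iota(h)>0$.
\end{theorem}
\begin{proof}
Suppose that $h$ and $d$ satisfy the hypotheses of Theorem~\ref{t:neg}. Then every computable $f$ with output length $\lfloor an\rfloor$ has $K(f(x))\leq\max\{a-d,0\}\,n+O(\log n)$ along some sequence with profile $nh+O(\log n)$. Hence $\loss(h)\geq d$. Every positive $d<\min\{\rho(h),\sigma(h)\}$ qualifies. This proves the lower bound in (c) and the ``only if'' part of (a).

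Let $h$ be on the boundary. Lemma~\ref{l:pure} gives an information inequality with $\lambda(h)=0$ and a top set $S$. We apply Theorem~\ref{t:strings}, assuming $k\geq2$ without loss of generality. If $\Delta\geq an/4$, then (b) is trivial. Otherwise $K(x_i\mid x_{-i})\geq an/2-O(\log n)$, so hypothesis (i) of that theorem holds, and hypothesis (ii) holds with $\alpha=O(\Delta)$. Shannon's inequalities give $h(S)-h(U)\geq\sum_{i\in S\setminus U}p_i(h)\geq a|S\setminus U|$. So~(\ref{e:main}) yields (b), and with it the ``if'' part of (a).

For the upper bound in (c), outputting one of the inputs shows that $\loss(h)\leq\sigma(h)$. Let $h'$ be a boundary point nearest to $h$. Raising $h(\{1,2\})$ by more than $I_h(1:2\mid\emptyset)$ leaves $\Gamma$, so $\rho(h)\leq I_h(1:2\mid\emptyset)\leq\dep(h)$. Hence $p_i(h')\geq p_i(h)-2\rho(h)>0$. By Lemma~\ref{l:pure}, a pure inequality $\lambda$ vanishes at $h'$, and then $\lambda(h)\leq\rho(h)\sum_U|\lambda_U|$. Choose $S$ with $\mu_S$ largest. By M\"obius inversion,
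\[
\lambda_U=-\sum_{V\supseteq U}(-1)^{|V\setminus U|}\mu_V.
\]
All $\mu_V$ are nonnegative, so $0<\sum_U|\lambda_U|\leq3^r\mu_S$. Apply Lemma~\ref{l:weak} with $m=\lfloor an\rfloor$, for a rational $a$ with $0<a-\lambda(h)/\mu_S<h(S)$. It gives $\loss(h)\leq\lambda(h)/\mu_S\leq3^r\rho(h)$.

For (d), the form $I_g(i:j\mid U)$ has the top set $U\cup\{i,j\}$, with coefficient $-1$. So Theorem~\ref{t:strings} gives $\loss(h)\leq\iota(h)$ in the same way. Conversely, let $0<d<\min\{\iota(h),\sigma(h)\}$. A monotone $\delta$ with values in $[0,d]$ has $p_i(\delta)\geq0$ and $I_\delta(i:j\mid U)\geq-d$. Hence $h+\delta$ satisfies strictly all the inequalities that define the Shannon cone. For $r\leq3$ this cone is $\Gamma$, so Theorem~\ref{t:neg} applies and $\loss(h)\geq d$.

Finally let $r\geq4$. Take $g_0$ in the interior of $\Gamma$ and, by Fact~\ref{f:zy}, $g_1$ in the Shannon cone but outside $\Gamma$. The segment between them meets the boundary of $\Gamma$ at a point $h\neq g_1$. Since $g_0$ is interior to the Shannon cone, so is $h$. Thus $\iota(h)>0$ and $p_i(h)>0$ for all $i$. After scaling, $h$ is admissible, and $\loss(h)=0$ by (a).~\qed
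\end{proof}

NOTE: The last example has a counterpart for distributions. Take a pure $\lambda$ that vanishes at this $h$, and an interior point of $\Gamma$ close to a large multiple of $h$. Every interior point of $\Gamma$ is an entropy vector~\cite{MC}. Appending independent uniform bits to each variable changes neither $\lambda$ nor $\iota$, and it ensures hypothesis (i) of Theorem~\ref{t:dist}. That theorem thus extracts bits arbitrarily close to uniform from four sources whose conditional mutual informations are all arbitrarily large.

\end{document}
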